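# Left reversibility and the converse of Lim's theorem for semigroups of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Starting from the semigroup hypotheses discussed by Kim (Fixed Point Theory Appl. 2012:185, 2012) and from the fixed point theorems of Lim (Proc. Am. Math. Soc. 43:313-319, 1974) and Baillon (Contemp. Math. 72:11-19, 1988), we ask whether left reversibility of a discrete semigroup can be recognized from its nonexpansive representations. We prove that a semigroup is left reversible if and only if each of its nonexpansive representations on a bounded hyperconvex metric space has a common fixed point. The same holds for bounded metric spaces with compact and uniformly normal structure. For weakly compact convex sets with normal structure, the converse of Lim's theorem is false. This follows from a fixed point theorem for distal representations. That theorem also shows that all isometries of such a set into itself have a common fixed point in its Chebyshev center, which answers a question of Lim, Lin, Petalas and Vidalis. Finally, if any two principal right ideals are disjoint or nested, the fixed point property for weak\* compact convex sets with weak\* normal structure does imply left reversibility.

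**MSC:** 20M30; 43A07; 46B20; 47H09; 47H10; 47H20

**Keywords:** reversible semigroup; invariant mean; hyperconvex space; normal structure; common fixed point

## 1 Introduction

Let $S$ be a semigroup, and let $(M,d)$ be a nonempty metric space. A family $\Im=\{T_s:s\in S\}$ of self-mappings of $M$ is a *nonexpansive representation* of $S$ if

$$T_{st}=T_sT_t,\qquad d(T_sx,T_sy)\le d(x,y),\qquad \forall s,t\in S,\ x,y\in M.$$

Its set of common fixed points is denoted by $F(\Im)$. All semigroups in this paper are discrete. An identity of $S$ need not act as the identity mapping, and weak continuity is not assumed unless it is mentioned.

The usual hypotheses on $S$ form a chain, in which LIM stands for left invariant mean:

$$\text{left amenable}\ \Rightarrow\ \text{left reversible}\ \Rightarrow\ WAP(S)\text{ has a LIM}\ \Rightarrow\ AP(S)\text{ has a LIM}.\tag{1.1}$$

In 2012, Kim [1] approximated common fixed points under an amenability hypothesis and recalled its relation to reversibility and to $WAP(S)$. This leads one to ask what each condition in (1.1) means for nonexpansive mappings. The answer is known for three of them.

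In 1973, Lau [2] characterized the last condition by the fixed point property on compact convex sets. In 2008, Lau and Zhang [3] characterized the third, for separable semigroups, by a fixed point property for certain weakly continuous representations on weakly compact convex sets (see [4] for the general case). In 2026, Wiśnicki [5] proved Lau's conjecture that left amenability is equivalent to the fixed point property for weak\* continuous nonexpansive representations on weak\* compact convex sets.

For left reversibility there is a natural candidate. In 1974, Lim [6], extending Kirk's theorem [7], proved that every left reversible semigroup has the following property.

(L) *Every nonexpansive representation on a nonempty weakly compact convex subset of a Banach space has a common fixed point, provided that this subset has normal structure.*

Another candidate comes from metric spaces. In 1988, Baillon [8] proved that commuting nonexpansive mappings of a bounded hyperconvex space have a common fixed point. In 1996, Khamsi [9] extended this to spaces with compact and normal structure. Left reversible semigroups of uniformly Lipschitzian mappings on hyperconvex spaces were studied, under additional hypotheses, by Huang and Hong [10].

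In this paper, we decide between these candidates.

(I) Left reversibility is equivalent to the fixed point property on bounded hyperconvex spaces, and also on bounded metric spaces with compact and uniformly normal structure (Theorem 3.1). Thus the remaining condition in (1.1) is also a fixed point property.

(II) Property (L) does not imply left reversibility (Corollary 3.2). In fact, it is equivalent to none of the conditions in (1.1). The main step is a fixed point theorem for distal representations on weakly compact convex sets with normal structure (Theorem 3.2).

(III) If any two principal right ideals of $S$ are disjoint or nested, then the weak\* analogue of (L) implies left reversibility (Theorem 3.3).

Theorem 3.2 is related to Ryll-Nardzewski's theorem [11] and to its nonlinear form [12], which require weak continuity. It also concerns a classical result of Brodskii and Milman [13]: the *surjective* isometries of a weakly compact convex set with normal structure have a common fixed point. In 2003, Lim, Lin, Petalas and Vidalis [14] proved that each isometry of such a set *into* itself fixes a point of the Chebyshev center. They asked whether one point of the center is fixed by all these isometries. Theorem 3.2 gives an affirmative answer.

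We do not determine whether the restriction on right ideals in (III) can be removed, or whether "uniformly normal" can be weakened to "normal" in (I).

## 2 Preliminaries

A semigroup $S$ is *left* (resp. *right*) *reversible* if any two of its right (resp. left) ideals intersect. We write $S'=S\cup\{e\}$ for $S$ with a new identity adjoined. The *principal right ideals* of $S$ are the sets $aS'$, $a\in S$.

For a set $\Gamma$, let $B(\Gamma)$ be the space of bounded real functions on $\Gamma$ with the supremum norm. Right translations on $B(S')$ are given by $(r_sx)(t)=x(ts)$, and they satisfy $r_{su}=r_sr_u$. The spaces of almost periodic and weakly almost periodic functions on $S$ are denoted by $AP(S)$ and $WAP(S)$.

Let $M$ be a bounded metric space. For a nonempty set $W\subset M$, put

$$r(x,W)=\sup_{y\in W}d(x,y).$$

A nonempty intersection of closed balls is called *admissible*. The smallest admissible set containing $W$ is denoted by $\operatorname{cov}W$. Clearly,

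$$r(x,\operatorname{cov}W)=r(x,W),\qquad \operatorname{diam}(\operatorname{cov}W)=\operatorname{diam}W.\tag{2.1}$$

We say that $M$ has:

(i) *compact structure* if every family of closed balls with the finite intersection property has a common point;

(ii) *normal structure* if every admissible set $A$ with more than one point contains a point $x$ with $r(x,A)<\operatorname{diam}A$;

(iii) *uniformly normal structure* if there is $\kappa<1$ such that every admissible set $A$ contains a point $x$ with $r(x,A)\le\kappa\operatorname{diam}A$.

A metric space is *hyperconvex* if closed balls with centers $x_i$ and radii $\rho_i$ have a common point whenever $d(x_i,x_j)\le\rho_i+\rho_j$ for all $i,j$. The closed unit ball of $B(\Gamma)$ is an example. A bounded hyperconvex space satisfies (i). It also satisfies (iii) with $\kappa=1/2$: add to the balls defining $A$ all balls of radius $\frac12\operatorname{diam}A$ centered in $A$.

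A weakly compact convex set $C$ has *normal structure* if every closed convex $A\subset C$ with more than one point contains a point $x$ with $r(x,A)<\operatorname{diam}A$. Every nonempty closed convex subset of $C$ then satisfies (i) and (ii) as a metric space. *Weak\* normal structure* of a weak\* compact convex set is defined in the same way, using weak\* closed convex subsets. The *Chebyshev center* of a weakly compact convex set $C$ is the nonempty closed convex set of minimizers of $r(\cdot,C)$ on $C$.

A nonempty set $N\subset M$ is a *one-local retract* of $M$ if every nonempty intersection of closed balls centered in $N$ meets $N$. A one-local retract of a hyperconvex space is hyperconvex.

We use the following known results.

**Lemma 2.1** ([9]) *Let $M$ be a bounded metric space with compact and normal structure. The intersection of any chain of one-local retracts of $M$ is nonempty and is a one-local retract of $M$.*

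**Lemma 2.2** ([15]) *A nonexpansive mapping from a subset of a metric space into a hyperconvex space has a nonexpansive extension to the whole metric space.*

**Lemma 2.3** ([16]) *Let $D$ be a weakly compact convex subset of a Banach space $E$, and let $\mathbb P$ be a probability measure. Then $\{f\in L^1(\mathbb P;E):f\in D\text{ a.e.}\}$ is weakly compact.*

**Lemma 2.4** ([17]) *Suppose that the closed unit ball of a normed space $E$ is compact for a Hausdorff locally convex topology $\tau$. Then $E$ is isometrically a dual space whose weak\* topology agrees with $\tau$ on that ball.*

## 3 Main results: converse fixed point theorems

In this section, we state the three theorems, establish the lemmas they need, and then give their proofs.

**Theorem 3.1** *For a semigroup $S$, the following are equivalent:*

(a) *$S$ is left reversible.*

(b) *Every nonexpansive representation of $S$ on a nonempty bounded metric space with compact and uniformly normal structure has a common fixed point.*

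(c) *Every nonexpansive representation of $S$ on a nonempty bounded hyperconvex space has a common fixed point.*

(d) *Every nonexpansive representation of $S$ by affine weak\* continuous mappings on the closed unit ball of $B(S')$ has a common fixed point.*

*When these conditions hold, the common fixed point set in* (b) *is a one-local retract, and that in* (c) *is hyperconvex.*

**Theorem 3.2** *Let $C$ be a nonempty weakly compact convex subset of a Banach space, and suppose that $C$ has normal structure. Let $\Im$ be a nonexpansive representation of an arbitrary semigroup $S$ on $C$.*

(i) *If $\inf_{s\in S}\|T_sx-T_sy\|>0$ for all distinct $x,y\in\bigcup_{s\in S}T_s(C)$, then $F(\Im)\neq\emptyset$.*

(ii) *If every $T_s$ is an isometry of $C$ into itself, then $F(\Im)$ meets the Chebyshev center of $C$.*

**Theorem 3.3** *Suppose that any two principal right ideals of $S$ are disjoint or nested. If $S$ is not left reversible, then it has a nonexpansive representation without common fixed points on a nonempty weak\* compact convex set with weak\* normal structure.*

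The first lemma produces backward orbits. It adapts the use of minimal families of admissible sets in [8, 9].

**Lemma 3.1** *Let $M$ be a bounded metric space with compact and uniformly normal structure. Let $A\subset M$ be admissible, and let $R_n:A\to A$, $n\ge1$, be nonexpansive. Then there are $x_n\in A$ such that $x_n=R_nx_{n+1}$ for all $n$.*

*Proof* Consider the sequences $(A_n)$ of admissible subsets of $A$ such that $R_n(A_{n+1})\subset A_n$ for all $n$. The constant sequence $A$ is one of them. By compact structure and Zorn's lemma, there is such a sequence $(A_n)$ that is minimal for termwise inclusion.

The sets $A_n'=\operatorname{cov}R_n(A_{n+1})\subset A_n$ form another such sequence. Hence

$$A_n=\operatorname{cov}R_n(A_{n+1}).\tag{3.1}$$

Put $\Delta=\sup_n\operatorname{diam}A_n$ and

$$Z_n=\{x\in A_n:r(x,A_n)\le\kappa\Delta\}.$$

Each $Z_n$ is nonempty by uniformly normal structure, and so it is admissible. For $x\in Z_{n+1}$, (2.1) and (3.1) give

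$$r(R_nx,A_n)=r\bigl(R_nx,R_n(A_{n+1})\bigr)\le r(x,A_{n+1})\le\kappa\Delta.$$

Thus $R_n(Z_{n+1})\subset Z_n$, and minimality gives $Z_n=A_n$ for all $n$. It follows that $\Delta\le\kappa\Delta$. So $\Delta=0$, and each $A_n$ consists of one point $x_n$. □

**Lemma 3.2** *Let $S$ be countable and left reversible. There is a sequence $(s_n)$ in $S$ such that, for all $n\ge1$ and $u,a\in S$,*

$$us_ns_{n+1}\cdots s_m\in aS\quad\text{for some }m\ge n.$$

*Proof* Let $(n_k,u_k,a_k)_{k\ge1}$ list every triple in $\mathbb N\times S\times S$ infinitely often. Suppose that $s_1,\dots,s_{k-1}$ have been chosen. If $n_k>k$, choose $s_k$ arbitrarily. Otherwise put $v=u_ks_{n_k}\cdots s_{k-1}$, where $v=u_k$ if $n_k=k$. Since $vS\cap a_kS\neq\emptyset$, we can choose $s_k$ with $vs_k\in a_kS$. □

For the next two lemmas, let $C$ be as in Theorem 3.2, and let $E$ be the ambient Banach space. Let $R_1,\dots,R_k:C\to C$ be nonexpansive. Let $D\subset C$ be a separable closed convex set invariant under each $R_i$, and let $z\in D$.

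Give $\Omega=\{1,\dots,k\}^{\mathbb N}$ the uniform product measure $\mathbb P$, and let $\theta$ be the shift. Put

$$R_{\omega,n}=R_{\omega_1}\cdots R_{\omega_n},\qquad q_\omega(x)=\lim_{n\to\infty}r\bigl(x,R_{\omega,n}(C)\bigr).$$

The limit exists because the sets $R_{\omega,n}(C)$ decrease. The function $q_\omega(x)$ is Borel in $\omega$, and it is convex and $1$-Lipschitz in $x$. Moreover,

$$q_\omega(x)\le r(x,C),\qquad q_\omega(R_{\omega_1}x)\le q_{\theta\omega}(x).\tag{3.2}$$

The following lemma gives a boundary map in the sense of Furstenberg [18]. We obtain it by carrying out Kirk's minimal set argument [7] in $L^1(\mathbb P;E)$.

**Lemma 3.3** *There is a measurable $f:\Omega\to D$ such that, almost everywhere,*

$$f(\omega)=R_{\omega_1}f(\theta\omega),\qquad q_\omega\bigl(f(\omega)\bigr)\le r(z,C).\tag{3.3}$$

*Proof* Define $(\mathbf Rf)(\omega)=R_{\omega_1}f(\theta\omega)$, and let

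$$\mathcal K_0=\bigl\{f\in L^1(\mathbb P;E):f(\omega)\in D\text{ and }q_\omega(f(\omega))\le r(z,C)\text{ a.e.}\bigr\}.$$

By (3.2), this set contains the constant function $z$ and is $\mathbf R$-invariant. It is separable, closed and convex, and it is weakly compact by Lemma 2.3. It is also *decomposable*: it contains $1_Gf+1_{\Omega\setminus G}g$ whenever it contains $f,g$ and $G$ is measurable.

By Zorn's lemma, $\mathcal K_0$ has a minimal nonempty closed convex decomposable $\mathbf R$-invariant subset $\mathcal K$. It suffices to show that $\mathcal K$ is a singleton.

Choose a dense sequence $(g_j)$ in $\mathcal K$, and put

$$K_\omega=\overline{\operatorname{co}}\{g_j(\omega):j\ge1\},\qquad \varrho_f(\omega)=r\bigl(f(\omega),K_\omega\bigr)=\sup_j\|f(\omega)-g_j(\omega)\|.$$

For $f,g\in\mathcal K$, density gives $\|f(\omega)-g(\omega)\|\le\varrho_f(\omega)$ a.e.

Fix $f\in\mathcal K$. The set

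$$\{g\in\mathcal K:\|g(\omega)-(\mathbf Rf)(\omega)\|\le\varrho_f(\theta\omega)\text{ a.e.}\}$$

is closed, convex and decomposable, and it contains $\mathbf R(\mathcal K)$. It is therefore invariant, and so equals $\mathcal K$. Taking $g=g_j$, we obtain

$$\varrho_{\mathbf Rf}\le\varrho_f\circ\theta\quad\text{a.e.}\tag{3.4}$$

The continuous convex functional $J(f)=\int\varrho_f\,d\mathbb P$ attains its minimum on $\mathcal K$. Its set $\mathcal K'$ of minimizers is closed and convex. This set is invariant by (3.4), because $\theta$ preserves $\mathbb P$.

If $f\in\mathcal K'$ and $g\in\mathcal K$, then $\varrho_f\le\varrho_g$ a.e. Otherwise, replacing $f$ by $g$ on $\{\varrho_g<\varrho_f\}$ would decrease $J$. Hence all minimizers have the same function $\varrho_f$ a.e., and $\mathcal K'$ is decomposable. By minimality, $\mathcal K'=\mathcal K$.

Apply this to the countably many rational convex combinations of the $g_j$. For almost every $\omega$, the function $r(\cdot,K_\omega)$ is constant on a dense subset of $K_\omega$, and hence on $K_\omega$. This constant is $\operatorname{diam}K_\omega$. Normal structure forces $K_\omega$ to be a singleton. Thus all the $g_j$ agree a.e., and $\mathcal K$ is a singleton. □

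**Lemma 3.4** *Put $\delta(x,y)=\inf_{\omega\in\Omega,\,n\ge1}\|R_{\omega,n}x-R_{\omega,n}y\|$. Suppose that $\delta(x,y)>0$ for all distinct $x,y\in\bigcup_iR_i(C)$. Then $R_1,\dots,R_k$ have a common fixed point $p\in D$. If they are isometries, $p$ can be chosen with $r(p,C)\le r(z,C)$.*

*Proof* Take $f$ from Lemma 3.3, and let $\omega,\xi,\zeta$ be independent with law $\mathbb P$. The sequence

$$\omega|_n\xi=(\omega_1,\dots,\omega_n,\xi_1,\xi_2,\dots)$$

also has law $\mathbb P$. By (3.3), $f(\omega|_n\xi)=R_{\omega,n}f(\xi)$ almost surely. If $h:\Omega\to E$ depends only on the first $n$ coordinates, then $h(\omega|_n\xi)=h(\omega|_n\zeta)$, and therefore

$$\mathbb E\,\delta\bigl(f(\xi),f(\zeta)\bigr)\le\mathbb E\,\|f(\omega|_n\xi)-f(\omega|_n\zeta)\|\le2\|f-h\|_{L^1}.$$

Functions depending on finitely many coordinates are dense in $L^1(\mathbb P;E)$. Thus $\delta(f(\xi),f(\zeta))=0$ almost surely.

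By (3.3), almost all values of $f$ lie in $\bigcup_iR_i(C)$. Hence $f$ is a.e. equal to a constant $p\in D$, and (3.3) gives $R_ip=p$ for every $i$.

If the $R_i$ are isometries, then $r(p,R_{\omega,n}(C))=r(p,C)$ for all $\omega$ and $n$. So $q_\omega(p)=r(p,C)$, and the last assertion follows from (3.3). □

We next construct the set needed in Theorem 3.3. Assume that any two principal right ideals of $S$ are disjoint or nested, and order

$$Y=\{tS':t\in S'\}$$

by inclusion. By an *antichain* we mean a finite family of pairwise incomparable, or equivalently pairwise disjoint, members of $Y$. For $f:Y\to\mathbb R$, put

$$\|f\|_{\mathcal A}=\Bigl(\sum_{y\in\mathcal A}f(y)^2\Bigr)^{1/2},\qquad \|f\|=\sup_{\mathcal A\text{ antichain}}\|f\|_{\mathcal A}.$$

This is an $\ell^2$ version of the norm of Rosenthal's stopping time space. The unit ball of $E_Y=\{f:\|f\|<\infty\}$ is compact for pointwise convergence. By Lemma 2.4, $E_Y$ is a dual space, and its weak\* topology on that ball is the topology of pointwise convergence.

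Let $K$ be the set of all $f:Y\to[0,1]$ such that

$$f(S')=1,\qquad f(y)\le f(y')\ \text{ if }y\subset y',\qquad \sum_{y\in\mathcal A}f(y)\le1\ \text{ for every antichain }\mathcal A.\tag{3.5}$$

Then $K$ is a weak\* compact convex subset of the unit ball, and it contains the indicator function of $\{S'\}$. For $f,g\in K$ and an antichain $\mathcal A$, (3.5) gives

$$\|f-g\|_{\mathcal A}^2\le2\eta\quad\text{whenever }|f-g|\le\eta\text{ on }\mathcal A.\tag{3.6}$$

**Lemma 3.5** *If the antichains in a set $W\subset Y$ have bounded cardinality, then $W$ is a finite union of chains. In particular, this holds for $\{y:f(y)\ge\eta\}$ when $f\in K$ and $\eta>0$.*

*Proof* Take an antichain $\{y_1,\dots,y_n\}\subset W$ of maximal cardinality. Let $W_i$ consist of the members of $W$ comparable with $y_i$. These sets cover $W$.

Two members containing $y_i$ intersect, so they are comparable. Two members of $W$ contained in $y_i$ are also comparable, since otherwise they could replace $y_i$ in a larger antichain. Hence each $W_i$ is a chain. The last assertion follows from (3.5). □

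**Lemma 3.6** *$K$ has weak\* normal structure.*

*Proof* Suppose that $G\subset K$ is weak\* closed and convex, that $\Delta=\operatorname{diam}G>0$, and that $r(f,G)=\Delta$ for all $f\in G$. We first prove the following claim.

(∗) *Let $F\subset G$ be finite and nonempty, let $\Lambda\subset Y$ be a finite union of chains, and let $\varepsilon>0$. There are $g\in G$ and an antichain $\mathcal A\subset Y\setminus\Lambda$ such that $\|g-f\|_{\mathcal A}^2>\Delta^2-\varepsilon$ for all $f\in F$.*

Choose a positive integer $m$ such that $\eta=1/m<\varepsilon/5$. Fix one of the chains and a number $c\in\{0,\eta,2\eta,\dots,1\}$. As $y$ runs through the chain, the compact sets $\{f\in G:f(y)\ge c\}$ are nested. Those that are nonempty therefore have a common point. The same holds for the sets $\{f\in G:f(y)\le c\}$.

Add these finitely many common points to $F$. We then have

$$\min_{f\in F}f(y)-\eta\le g(y)\le\max_{f\in F}f(y)+\eta,\qquad\forall g\in G,\ y\in\Lambda.\tag{3.7}$$

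Let $\bar f\in G$ be the average of $F$. For every $g\in G$ and every antichain $\mathcal A$,

$$\|g-\bar f\|_{\mathcal A}^2+\frac1{|F|}\sum_{f\in F}\|f-\bar f\|_{\mathcal A}^2=\frac1{|F|}\sum_{f\in F}\|g-f\|_{\mathcal A}^2\le\Delta^2.$$

Since $r(\bar f,G)=\Delta$, the first term can be made arbitrarily close to $\Delta^2$, and the second is then arbitrarily small. Hence we can choose $g$ and $\mathcal A$ so that, for all $f,f'\in F$,

$$\|g-f\|_{\mathcal A}^2>\Delta^2-\eta,\qquad |f-f'|\le\eta\text{ on }\mathcal A.$$

By (3.7), $|g-f|\le2\eta$ on $\mathcal A\cap\Lambda$. By (3.6), deleting $\mathcal A\cap\Lambda$ decreases $\|g-f\|_{\mathcal A}^2$ by at most $4\eta$. This proves (∗).

For $c>0$, put

$$W_c=\{y\in Y:f(y)>c\text{ for some }f\in G\}.$$

Fix $c$ with $3c<\Delta^2$. If $W_c$ were a finite union of chains, we could apply (∗) with $\Lambda=W_c$ and $\varepsilon=c$. Outside $W_c$ we have $|g-f|\le c$, so (3.6) would give $\Delta^2-c<2c$, which is false. By Lemma 3.5, $W_c$ contains arbitrarily large antichains.

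Now choose a new $\eta\in(0,c)$ with $(c-\eta)^2>3\eta$. Take an antichain $\{y_1,\dots,y_N\}\subset W_c$ with $N>1/\eta$, and take $f_i\in G$ with $f_i(y_i)>c$. By Lemma 3.5, we may apply (∗) with

$$F=\{f_1,\dots,f_N\},\qquad \Lambda=\bigcup_{i=1}^N\{y:f_i(y)\ge\eta\},\qquad\varepsilon=\eta.$$

Let $g$ and $\mathcal A$ be the resulting function and antichain. Delete from $\mathcal A$ the members at which $g<\eta$. At these members $|g-f_i|\le\eta$ for every $i$. So, by (3.6), the remaining antichain, again denoted by $\mathcal A$, satisfies

$$\|g-f_i\|_{\mathcal A}^2>\Delta^2-3\eta,\qquad f_i<\eta\le g\text{ on }\mathcal A,\qquad i=1,\dots,N.$$

By (3.5), there is an index $i$ with $g(y_i)\le1/N<\eta$. Let $y\in\mathcal A$. Since $g(y)>g(y_i)$, we have $y\not\subset y_i$. Since $f_i(y_i)>f_i(y)$, we have $y_i\not\subset y$. Thus $y_i\notin\mathcal A$, and $\mathcal A\cup\{y_i\}$ is an antichain. Consequently,

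$$\|g-f_i\|^2>\Delta^2-3\eta+(c-\eta)^2>\Delta^2,$$

which is a contradiction. □

We can now prove the theorems.

*Proof of Theorem 3.1* The implications (b)⇒(c)⇒(d) follow from Section 2.

(I) We prove (d)⇒(a). Suppose that $I,J$ are disjoint right ideals of $S$. For $x$ in the unit ball of $B(S')$, let $\tilde x$ be equal to $1$ on $I$, to $-1$ on $J$, and to $x$ elsewhere. Put

$$T_sx=r_s\tilde x,\qquad s\in S.$$

These are affine, weak\* continuous and nonexpansive self-mappings of the ball. Since $I,J$ are right ideals, $T_ux$ is already equal to $1$ on $I$ and to $-1$ on $J$. Hence

$$T_sT_ux=r_sr_u\tilde x=T_{su}x.$$

A common fixed point would satisfy $x(e)=\tilde x(s)$ for every $s\in S$. Taking $s\in I$ and then $s\in J$ gives a contradiction.

(II) We prove (a)⇒(b) for countable $S$. Let $\Im$ act on $M$ as in (b), and let $A_0$ be any invariant admissible set. By Zorn's lemma, it contains a minimal invariant admissible set $A$.

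As in Mitchell's theorem for compact convex sets [19], we look for a subset that every $T_s$ maps onto itself. Take $(s_n)$ from Lemma 3.2. By Lemma 3.1, there are $x_n\in A$ with $x_n=T_{s_n}x_{n+1}$. Put

$$W=\{T_ux_n:u\in S,\ n\ge1\}\subset A.$$

Clearly $T_a(W)\subset W$ for $a\in S$. Given $u,a\in S$ and $n\ge1$, choose $m\ge n$ and $v\in S$ with $us_n\cdots s_m=av$. Then

$$T_ux_n=T_{us_n\cdots s_m}x_{m+1}=T_a(T_vx_{m+1}).$$

Therefore

$$T_a(W)=W,\qquad\forall a\in S.\tag{3.8}$$

Put $Z=\{x\in A:r(x,W)\le\kappa\operatorname{diam}W\}$. This set is nonempty, by uniformly normal structure applied to $\operatorname{cov}W\subset A$. It is admissible, and it is invariant by (3.8). Hence $Z=A\supset W$, which gives $\operatorname{diam}W=0$. By (3.8), the only point of $W$ is a common fixed point in $A_0$.

This applies to $A_0=M$ and to every nonempty intersection of closed balls centered in $F(\Im)$. Thus $F(\Im)$ is a one-local retract of $M$.

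(III) We extend this conclusion by induction on the cardinality of $S$. Let $S$ be uncountable and left reversible. Choose functions $u,v:S\times S\to S$ such that

$$a\,u(a,b)=b\,v(a,b).$$

Well-order $S$ in order type $|S|$. For $0<\alpha<|S|$, let $S_\alpha$ be the closure of the first $\alpha$ elements under multiplication, $u$ and $v$. These subsemigroups are left reversible, have cardinality less than $|S|$, and form a chain with union $S$.

By the induction hypothesis, their common fixed point sets form a chain of one-local retracts. By Lemma 2.1, the intersection $F(\Im)$ of this chain is a nonempty one-local retract. If $M$ is hyperconvex, so is $F(\Im)$. □

*Proof of Theorem 3.2* Let $Z=C$ in case (i), and let $Z$ be the Chebyshev center of $C$ in case (ii). As a metric space, $Z$ has compact and normal structure. For a nonempty set $\Sigma\subset S$, put

$$F_\Sigma=\{x\in Z:T_sx=x\text{ for all }s\in\Sigma\}.$$

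We show by induction on $|\Sigma|$ that $F_\Sigma$ is a one-local retract of $Z$.

Let $\Sigma$ be finite. Consider a possibly empty family of closed balls centered in $F_\Sigma$ that have a common point $z\in Z$. The intersection $C_0$ of $C$ with these balls is closed, convex and invariant under $T_s$, $s\in\Sigma$.

The smallest closed convex set $D$ that contains $z$ and is invariant under these mappings is separable and lies in $C_0$. By Lemma 3.4, $D$ contains a common fixed point $p$ of these mappings. In case (ii), we can also arrange that $r(p,C)\le r(z,C)$, so $p\in Z$. In both cases $p\in F_\Sigma\cap C_0$. Thus $F_\Sigma$ is nonempty and is a one-local retract of $Z$.

An infinite set $\Sigma$ is the union of a chain of nonempty subsets of smaller cardinality. Lemma 2.1 therefore completes the induction. Taking $\Sigma=S$ proves both assertions. □

*Proof of Theorem 3.3* Let $K$ be defined by (3.5). It has weak\* normal structure by Lemma 3.6. The semigroup acts on $Y$ by left multiplication, and this action preserves inclusion. Define

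$$(T_sf)(z)=\sup\{f(y):y\in Y,\ sy\subset z\},\qquad f\in K,\ z\in Y,$$

where the supremum of the empty set is $0$.

If $z_1,\dots,z_n$ are pairwise disjoint and $sy_i\subset z_i$, then $y_1,\dots,y_n$ are pairwise disjoint. Hence $T_sf$ satisfies the last condition in (3.5). The first two conditions are immediate, so $T_sf\in K$. The same observation, together with

$$|(T_sf)(z)-(T_sg)(z)|\le\sup\{|f(y)-g(y)|:sy\subset z\},$$

shows that $\|T_sf-T_sg\|\le\|f-g\|$.

The inclusion $sty\subset z$ holds exactly when $ty\subset y'$ and $sy'\subset z$ for some $y'\in Y$. Thus $T_{st}=T_sT_t$.

Finally, choose $a,b$ in disjoint right ideals of $S$, so that $aS'\cap bS'=\emptyset$. For every $f\in K$,

$$(T_af)(aS')=(T_bf)(bS')=1.$$

A common fixed point would satisfy $f(aS')+f(bS')=2$, contrary to (3.5). □

The first corollary concerns the retraction identities familiar from Takahashi's nonlinear ergodic theorem [20].

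**Corollary 3.1** *A semigroup $S$ is both left and right reversible if and only if every nonexpansive representation $\Im$ of $S$ on a nonempty bounded hyperconvex space $M$ admits a nonexpansive retraction $P$ of $M$ onto $F(\Im)$ with $PT_s=T_sP=P$ for all $s\in S$.*

*Proof* Suppose that $S$ is left and right reversible. By Theorem 3.1, $F(\Im)$ is nonempty and hyperconvex. Put

$$\rho(x,y)=\inf_{s,t\in S}d(T_sx,T_ty).$$

Given $s,t,t',u\in S$, choose $v,v'\in S$ with $vt=v't'$. Then

$$d(T_{vs}x,T_{v'u}z)\le d(T_sx,T_ty)+d(T_{t'}y,T_uz).$$

So $\rho$ is a pseudometric. Moreover, $\rho\le d$, $\rho(x,T_sx)=0$, and $\rho=d$ on $F(\Im)$. By Lemma 2.2, the identity of $F(\Im)$ extends to a nonexpansive mapping from the metric quotient of $(M,\rho)$ into $F(\Im)$. Composing it with the quotient mapping gives $P$.

Conversely, the stated property implies left reversibility by Theorem 3.1. Suppose that $I,J$ are disjoint left ideals. Let $S$ act on the unit ball of $B(S')$ by right translations, and let $x$ equal $1$ on $I$ and $-1$ elsewhere. For $a\in I$ and $b\in J$, the functions $r_ax\equiv1$ and $r_bx\equiv-1$ are common fixed points. Both would have to equal $Px$, which is impossible. □

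**Corollary 3.2** *Every monoid generated by its one-sided invertible elements has property* (L). *There is a monoid with three generators that has* (L), *is not left reversible, and has a nonexpansive representation without common fixed points on a nonempty weak\* compact convex set with weak\* normal structure.*

*Proof* Let $S$ be generated by its one-sided invertible elements, let $1$ be its identity, and let $\Im$ act on $C$ as in (L). Every range $T_s(C)$ lies in $T_1(C)$, on which $T_1$ is the identity. If $ts=1$ and $x,y\in T_1(C)$, then

$$\|x-y\|=\|T_tT_sx-T_tT_sy\|\le\|T_sx-T_sy\|.$$

By Theorem 3.2(i), the submonoid of left invertible elements has a common fixed point $p$. If $ts=1$, then $T_tp=T_tT_sp=T_1p=p$. So the right invertible elements also fix $p$, and $p\in F(\Im)$.

For the example, let $S$ be generated under composition by the following mappings of the nonnegative integers:

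$$a(n)=\lfloor n/2\rfloor,\qquad b(n)=2n,\qquad c(n)=2n+1.$$

They satisfy $ab=ac=1$, the relations of a partially bicyclic semigroup studied in [3]. Hence $S$ has (L). Since $b$ and $c$ have disjoint ranges, $bS\cap cS=\emptyset$, and $S$ is not left reversible.

Every element of $S$ has the form $wa^m$, where $m\ge0$ and $w$ is a possibly empty word in $b,c$. Since $a^mb^m=1$, its principal right ideal is $wS$. Two ideals $wS$ and $w'S$ are nested if one word is a prefix of the other. Otherwise $w$ and $w'$ have disjoint ranges, and the ideals are disjoint. Theorem 3.3 now gives the required representation. □

**Remark 3.1** An invariant mean on $WAP(S)$ does not imply (L). Let $S$ consist of all nonexpansive self-mappings of the unit ball of $\ell^2$. It contains the constant mappings $c_x$, so its natural representation has no common fixed point.

Fix $x$ in the ball. Let $(e_j)$ be the standard basis, let $Q_i$ be the projection onto the first $i$ coordinates, and put $s_i(y)=\|Q_iy\|x$. Then $s_ic_{e_j}$ equals $c_x$ for $j\le i$ and $c_0$ for $j>i$. For $f\in WAP(S)$, Grothendieck's criterion [21] says that the two iterated limits of $f(s_ic_{e_j})$ agree when both exist. Hence $f(c_x)=f(c_0)$.

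Since $sc_0=c_{s(0)}$ and $c_0s=c_0$, evaluation at $c_0$ is an invariant mean on $WAP(S)$. Together with Corollary 3.2, this shows that (L) is equivalent to none of the conditions in (1.1).

**Remark 3.2** For the free semigroup on two generators, the mappings in the proof of Theorem 3.3 satisfy $(T_sf)(sy)=f(y)$ and are isometries. Thus Theorem 3.2 fails for weak\* compact convex sets with weak\* normal structure.
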